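\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Moderate deviation principle]
{A direct proof of the moderate deviation principle for
contracting Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $\frac12<\alpha<1$, we give a short proof of the
Delyon--Juditsky--Liptser moderate deviation principle for
$$
S^\alpha_n=\frac{1}{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\quad n\ge1.
$$
Here $X_n=f(X_{n-1},\xi_n)\in\mathbb R^d$ is driven by i.i.d.\ noise,
trajectories with the same noise approach each other at a uniform
geometric rate, and $f(0,\xi_1)$ and $X_0$ have exponential moments.
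The vector-valued function $H$ is Lipschitz continuous and centered
under the invariant measure. It may be unbounded, and the limit
covariance may be singular. The proof uses no Poisson equation,
martingale or spectral theory. The logarithm of the Laplace transform
is Lipschitz in the initial point, so a Taylor expansion on one short
block determines its growth, and the G\"artner--Ellis theorem applies.
\end{abstract}

\section{Introduction and discussion}
\label{sec-1}

Let an i.i.d.\ sequence $(\xi_n)_{n\ge1}$ and a measurable function
$f$ generate the Markov chain
\begin{equation}\label{rec}
X_n=f(X_{n-1},\xi_n),\quad X_n\in\mathbb R^d,
\end{equation}
where $X_0$ is independent of $(\xi_n)_{n\ge1}$. Write $P^{(n)}_x$ for
its $n$-step kernel, and suppose that it has a unique invariant
probability measure $\mu$. For a Lipschitz continuous
$H:\mathbb R^d\to\mathbb R^p$ with
\begin{equation}\label{nul}
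\int H\,d\mu=0,
\end{equation}
consider
$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\quad
\tfrac12<\alpha<1.
$$

Delyon, Juditsky and Liptser \cite{DJL1}, \cite{DJL2} proved the moderate
deviation principle (MDP) for $(S_n^\alpha)_{n\ge1}$ when $f$ is a
contraction in the first variable, is Lipschitz in the second, and
$\xi_1$ has an exponential moment. The rate of speed is
$n^{-(2\alpha-1)}$ and the rate function is
\begin{equation}\label{I}
I(y)=
\begin{cases}
\frac12\langle y,B^\oplus y\rangle, & B^\oplus By=y,\\
\infty, & \text{otherwise},
\end{cases}
\end{equation}
where $B^\oplus$ is the Moore--Penrose pseudoinverse of
\begin{equation}\label{B}
B=\int HH^*\,d\mu+\sum_{k\ge1}\int
\Big[H(x)\big(P^{(k)}_xH\big)^*+\big(P^{(k)}_xH\big)H^*(x)\Big]\mu(dx).
\end{equation}
Throughout, $^*$ is transposition and $|\cdot|$ is the $\ell^1$ norm.

Such a chain need not be irreducible, so the spectral theory of
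geometrically ergodic chains (see Kontoyiannis and Meyn \cite{KM}) is
not directly available. The proof in \cite{DJL1}, \cite{DJL2} goes
through martingales. One Poisson equation turns the sum into a
martingale. A second one, with an exponential martingale inequality,
controls its conditional covariance. Both correctors are shown to be
exponentially negligible, Puhalskii's theorem on the stochastic
exponential is applied, and singular $B$ is reached by adding Gaussian
noise and removing it again.

Martingale approximation is also the method of Gao \cite{Gao} and
Djellout \cite{Dj} for mixing sequences, and of Dedecker, Merlev\`ede,
Peligrad and Utev \cite{DMPU}, whose results cover bounded contracting
chains. For stable functional autoregressions see Worms \cite{Wo}.
Recently Jirak \cite{Ji} obtained much finer, Cram\'er-type, expansions
for scalar stationary weakly dependent sequences with positive limit
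variance, by $m$-dependent approximation and Berry--Esseen bounds under
a tilted measure.

In this paper we evaluate the Laplace transform directly, and need none
of the steps listed above. The idea is that
\begin{quote}
\emph{inside the Laplace transform, the whole future of the sum may be
replaced by a constant plus one more centered Lipschitz summand.}
\end{quote}
This summand is never identified. Its Lipschitz constant does not
depend on the length of the future, so it changes the variance of a
block by a bounded amount only. A second order Taylor expansion then
shows that lengthening the sum by a short block adds to the logarithm
of the Laplace transform almost what it would add in the Gaussian case.
The only large deviation result that we quote is the G\"artner--Ellis
theorem, which does not distinguish singular and nonsingular $B$.

The separate ingredients are known. Lipschitz dependence of the
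logarithm of the Laplace transform on the initial point is the bounded
distortion estimate of thermodynamic formalism (see Bowen \cite{Bo}).
For Markov processes with a bounded metric it appears as condition (B)
in Champagnat, Strickler and Villemonais \cite{CSV}. Lipschitz bounds
are propagated through Laplace transforms to obtain concentration
inequalities in Djellout, Guillin and Wu \cite{DGW} and in Joulin and
Ollivier \cite{JO}. Approximate additivity over blocks is a standard
device for large deviations (see, e.g., Bryc \cite{Br}). The invariant
measure is constructed by Letac's backward iteration \cite{Le} (see also
Diaconis and Freedman \cite{DF}). What we add is the combination in
Section~\ref{sec-3.2}, which yields the exact variance, and which we
have not seen elsewhere.

\section{Formulation of main result}
\label{sec-2}

Two conditions are imposed on the recursion \eqref{rec}.

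\begin{assumption}\label{A1}
There are $K\ge1$ and $\varrho\in(0,1)$ such that, for all $n\ge1$ and
all $v_1,\dots,v_n$, the map
$f(\cdot,v_n)\circ\dots\circ f(\cdot,v_1)$ is Lipschitz with constant
$K\varrho^n$.
\end{assumption}

\begin{assumption}\label{A2}
$Ee^{\delta|f(0,\xi_1)|}<\infty$ for some $\delta>0$.
\end{assumption}

Random vectors $\eta_n\in\mathbb R^p$ are said to obey the MDP with rate
of speed $a_n\to0$ and rate function $I$ if, for every Borel set
$\Gamma$,
$$
-\inf_{\operatorname{int}\Gamma}I
\le\varliminf_{n\to\infty}a_n\log P(\eta_n\in\Gamma)
\le\varlimsup_{n\to\infty}a_n\log P(\eta_n\in\Gamma)
\le-\inf_{\operatorname{cl}\Gamma}I .
$$

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold.

{\rm 1)} The chain is ergodic: it has a unique invariant probability
measure $\mu$, and $P^{(n)}_x\to\mu$ weakly for every $x$. Moreover,
$\int e^{\gamma_0|z|}\mu(dz)<\infty$ for some $\gamma_0>0$.

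{\rm 2)} Let $H$ be Lipschitz continuous and satisfy \eqref{nul}. Let
$Ee^{\delta_0|X_0|}<\infty$ for some $\delta_0>0$; for instance, $X_0$
is a fixed point of $\mathbb R^d$ or has the law $\mu$. Then the series
\eqref{B} converges, and whenever $b_n/\sqrt n\to\infty$ and
$b_n/n\to0$, the family
$$
\frac1{b_n}\sum_{i=1}^nH(X_{i-1}),\quad n\ge1,
$$
obeys the MDP with rate of speed $n/b_n^2$ and rate function \eqref{I}.
In particular, $(S^\alpha_n)_{n\ge1}$ does so with rate of speed
$n^{-(2\alpha-1)}$.
\end{theorem}

The nonlinear and linear models of \cite{DJL1}, \cite{DJL2} are special
cases.

\begin{theorem}\label{T2}
Let $\xi_1$ be a random vector with $Ee^{\delta|\xi_1|}<\infty$ for some
$\delta>0$. Both statements of Theorem \ref{T1} hold in each of the
following cases.

{\rm (a)} $|f(z',v')-f(z'',v'')|\le\varrho|z'-z''|+\ell|v'-v''|$ for
some $\varrho<1$ and $\ell<\infty$.

{\rm (b)} Each entry $f_i(z,v)$ is Lipschitz in $z_j$ with constant
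$\varrho_{ij}$, the matrix $R=(\varrho_{ij})$ has spectral radius less
than one, and $f(0,v)$ is Lipschitz in $v$.

{\rm (c)} $f(z,v)=Az+v$, where the matrix $A$ has spectral radius less
than one.
\end{theorem}

\begin{remark}\label{R1}
Case (a) is Theorem 2.1 of \cite{DJL1}, whose hypothesis needs a
comment. It is printed there as $\max_{i,j}\varrho_{ij}<1$. For $d=1$
this gives (a). For $d\ge2$ it does not even guarantee an invariant
measure (see Section~\ref{sec-6}), so the statement cannot be proved in
that literal form. The proof in \cite{DJL1} uses (a), the contraction
inequality is written into the hypothesis in \cite{DJL2}, and the
theorem is quoted under (a) in \cite[Remark 17]{DMPU}. Case (b) covers
every matrix $(\varrho_{ij})$ for which an entrywise statement is true.

Case (c) is Theorem 2.2 of \cite{DJL1}. The exponential moment of
$\xi_1$ and the centering \eqref{nul} are not repeated in its statement,
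but both are used in its proof.
\end{remark}

\section{Preliminaries}
\label{sec-3}

\subsection{The G\"artner--Ellis theorem}
\label{sec-3.1}

We use the following form of \cite[Theorem 2.3.6]{DZ}.

\smallskip\noindent
{\bf G\"artner--Ellis Theorem.} {\it Let $0<a_n\to0$, and let
$\eta_n$ be random vectors in $\mathbb R^p$. Suppose that
$$
G(\lambda)=\lim_{n\to\infty}a_n\log
Ee^{\langle\lambda,\eta_n\rangle/a_n}
$$
exists and is finite for every $\lambda\in\mathbb R^p$, and that $G$ is
differentiable. Then $(\eta_n)$ obeys the MDP with rate of speed $a_n$
and rate function
$\sup_\lambda\{\langle\lambda,y\rangle-G(\lambda)\}$.}

\smallskip
For $G(\lambda)=\frac12\langle\lambda,B\lambda\rangle$ with $B$
symmetric and nonnegative definite, this rate function is \eqref{I}.
Indeed, $B^\oplus B$ is the orthogonal projection onto the range of $B$.
If $y=Bz$, the supremum is attained at $\lambda=z$ and equals
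$\frac12\langle z,Bz\rangle=\frac12\langle y,B^\oplus y\rangle$. If $y$
is not in the range of $B$, then $\langle\lambda,y\rangle>0$ for some
$\lambda\in\ker B$, and the supremum is infinite.

\subsection{Scenario of the proof}
\label{sec-3.2}

Here we take for granted statement 1) of Theorem~\ref{T1} and the
convergence of \eqref{B}. They are proved independently in
Section~\ref{sec-4.1}.

Write $X^x_n$ and $X^\mu_n$ for the chain started from the point $x$ and
from the law $\mu$, all driven by the same noise. Fix
$\lambda\in\mathbb R^p$ and set
\begin{gather*}
h=\langle\lambda,H\rangle,\qquad
\sigma^2=\langle\lambda,B\lambda\rangle,\qquad
T_n=\sum_{i=0}^{n-1}h(X_i),\qquad
\Lambda_n(t)=\log Ee^{tT^\mu_n},
\end{gather*}
where $T_n^x$ and $T_n^\mu$ denote $T_n$ for the corresponding chains,
and $T_0=0$. Let $\kappa>0$ be a Lipschitz constant for $h$, and put
$L=\kappa K/(1-\varrho)$. Denote by $\mathscr L$ the class of
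$L$-Lipschitz functions $\varphi:\mathbb R^d\to\mathbb R$ with
$\int\varphi\,d\mu=0$. Then $h\in\mathscr L$, and every
$\varphi\in\mathscr L$ satisfies
\begin{equation}\label{w}
|\varphi(x)|\le w(x):=L\int|x-y|\,\mu(dy).
\end{equation}

Everything follows from two properties.

\medskip\noindent
{\bf (1)} If $t\ne0$ and $\Lambda_n(t)<\infty$, there are
$c\in\mathbb R$ and $\varphi\in\mathscr L$, depending on $n$ and $t$,
such that
$$
Ee^{tT^x_n}=e^{c+t\varphi(x)},\quad x\in\mathbb R^d.
$$

\noindent
{\bf (2)} There are $C<\infty$ and $t_0\in(0,1]$ such that, for
$0<|t|\le t_0$, all integers $0\le m\le|t|^{-1/3}$ and all
$\varphi\in\mathscr L$,
$$
\Big|\log Ee^{t(T^\mu_m+\varphi(X^\mu_m))}
-\frac{m\sigma^2t^2}2\Big|\le Ct^2 .
$$

\begin{lemma}\label{L1}
Under {\bf (1)} and {\bf (2)}, for $0<|t|\le t_0$, $n\ge0$ and
$x\in\mathbb R^d$,
\begin{equation}\label{main}
\Big|\log Ee^{tT^x_n}-\frac{n\sigma^2t^2}2\Big|
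\le4Cn|t|^{7/3}+3Ct^2+|t|w(x).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Lambda_n(t)<\infty$, and take $c$ and $\varphi$ from
{\bf (1)}. The Markov property at time $m$ gives
\begin{equation}\label{key}
\Lambda_{m+n}(t)=c+\log Ee^{t(T^\mu_m+\varphi(X^\mu_m))},\quad m\ge0.
\end{equation}
We apply {\bf (2)} to \eqref{key} twice, with $m$ and with $0$, and
subtract. The constant $c$ cancels:
\begin{equation}\label{step}
\Big|\Lambda_{m+n}(t)-\Lambda_n(t)-\frac{m\sigma^2t^2}2\Big|\le2Ct^2,
\quad 0\le m\le|t|^{-1/3}.
\end{equation}
Since $\Lambda_0(t)=0$, induction shows that every $\Lambda_n(t)$ is
finite, so \eqref{step} holds for all $n$.

As $\lfloor|t|^{-1/3}\rfloor\ge\frac12|t|^{-1/3}$, any $n$ is a sum of
at most $1+2n|t|^{1/3}$ integers from $[0,|t|^{-1/3}]$. Adding the
corresponding inequalities \eqref{step}, we get
$$
\Big|\Lambda_n(t)-\frac{n\sigma^2t^2}2\Big|
\le2Ct^2\big(1+2n|t|^{1/3}\big).
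$$
Finally, $|\Lambda_n(t)-c|\le Ct^2$ by \eqref{key} and {\bf (2)} with
$m=0$, while $|\log Ee^{tT_n^x}-c|\le|t|w(x)$ by {\bf (1)} and
\eqref{w}.
\end{proof}

The MDP is now immediate. Take $t=b_n/n$, so that $t\to0$ and
$nt^2=b_n^2/n\to\infty$. Exponentiate the two bounds in \eqref{main} and
integrate them against the law of $X_0$. Since $w$ grows at most
linearly, $Ee^{\pm tw(X_0)}\to1$ by dominated convergence. Hence
$\log Ee^{tT_n}=\frac12n\sigma^2t^2+o(nt^2)$, that is,
$$
\lim_{n\to\infty}\frac n{b_n^2}\log E\exp\Big(\frac{b_n^2}{n}
\Big\langle\lambda,\frac1{b_n}\sum_{i=1}^nH(X_{i-1})\Big\rangle\Big)
=\frac12\langle\lambda,B\lambda\rangle .
$$
The matrix $B$ is symmetric by \eqref{B}. It is nonnegative definite
because the right side is a limit of convex functions of $\lambda$. So
Section~\ref{sec-3.1} applies with $a_n=n/b_n^2$.

\section{The proof of Theorem \ref{T1}}
\label{sec-4}

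It remains to establish ergodicity, the convergence of \eqref{B}, and
properties {\bf (1)} and {\bf (2)}.

\subsection{Ergodic property}
\label{sec-4.1}

Put $F_n=f(\cdot,\xi_n)$, $Y_0=0$ and $Y_n=F_1\circ\dots\circ F_n(0)$.
By Assumption~\ref{A1}, $|Y_{n+1}-Y_n|\le K\varrho^n|F_{n+1}(0)|$.
Jensen's inequality with the weights $(1-\varrho)\varrho^n$ gives, for
$\gamma_0=\delta(1-\varrho)/K$,
$$
E\exp\Big(\gamma_0\sum_{n\ge0}|Y_{n+1}-Y_n|\Big)
\le Ee^{\delta|f(0,\xi_1)|}<\infty .
$$
Hence $Y_n$ converges a.s.\ to some $Y$ with $Ee^{\gamma_0|Y|}<\infty$.
Let $\mu$ be the law of $Y$. Since $F_1$ is continuous, $Y=f(Y',\xi_1)$,
where $Y'=\lim_nF_2\circ\dots\circ F_n(0)$ has the law $\mu$ and is
independent of $\xi_1$. So $\mu$ is invariant.

If $g$ is Lipschitz with constant $\ell_g$, invariance and
Assumption~\ref{A1} give
\begin{equation}\label{mix}
\begin{aligned}
\Big|P^{(n)}_xg-\int g\,d\mu\Big|
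&\le\int E|g(X^x_n)-g(X^y_n)|\,\mu(dy)\\
&\le\ell_gK\varrho^n\int|x-y|\,\mu(dy).
\end{aligned}
\end{equation}
Thus $P^{(n)}_x\to\mu$ weakly. If $\nu$ is an invariant probability
measure, then $\int g\,d\nu=\int P^{(n)}_xg\,\nu(dx)\to\int g\,d\mu$ for
all bounded Lipschitz $g$, so $\nu=\mu$. Applied to the entries of $H$,
\eqref{mix} also shows that the $k$-th term of \eqref{B} is
$O(\varrho^k)$.

\subsection{The verification of (1)}
\label{sec-4.2}

By Assumption~\ref{A1}, for every realization of the noise,
$$
|T^x_n-T^y_n|\le\kappa\sum_{i\ge0}K\varrho^i|x-y|=L|x-y| .
$$
Therefore $g(x)=\log Ee^{tT^x_n}$ satisfies $g(x)\le g(y)+L|t||x-y|$ for
all $x,y$. Since $\int e^g\,d\mu=e^{\Lambda_n(t)}<\infty$, the function
$g$ is finite at some point. So it is finite everywhere and
$L|t|$-Lipschitz. Take $c=\int g\,d\mu$ and $\varphi=(g-c)/t$.

\subsection{The verification of (2)}
\label{sec-4.3}

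Let $\varphi\in\mathscr L$, $m\ge0$ and $Z=T^\mu_m+\varphi(X^\mu_m)$. By
stationarity, $EZ=0$. We estimate the variance and an exponential moment
of $Z$.

Put $r_k(\varphi)=E\,h(X^\mu_0)\varphi(X^\mu_k)
=\int h(x)P^{(k)}_x\varphi\,\mu(dx)$. By \eqref{w} and \eqref{mix},
$|r_k(\varphi)|\le K\varrho^k\int w^2d\mu$, and by \eqref{B},
$\sigma^2=r_0(h)+2\sum_{k\ge1}r_k(h)$. Expanding the square, we find
$$
EZ^2-m\sigma^2=\int\varphi^2d\mu+2\sum_{k=1}^mr_k(\varphi)
-2\sum_{k\ge1}\min(k,m)\,r_k(h).
$$
Hence, uniformly in $m$ and $\varphi$,
\begin{equation}\label{var}
|EZ^2-m\sigma^2|\le C_1:=\Big(1+4K\sum_{k\ge1}k\varrho^k\Big)
\int w^2d\mu .
\end{equation}

Choose $\gamma>0$ with $M:=\int e^{\gamma w}d\mu<\infty$. By \eqref{w},
$|Z|\le\sum_{i=0}^mw(X^\mu_i)$, so Jensen's inequality and stationarity
give
$$
Ee^{\gamma|Z|/(m+1)}\le M .
$$
Set $t_0=\min\{1,(\gamma/4)^{3/2}\}$. For $0<|t|\le t_0$ and
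$m\le|t|^{-1/3}$,
$$
s:=\frac{(m+1)|t|}\gamma\le\frac{2|t|^{2/3}}\gamma\le\frac12 .
$$
The Taylor estimate of Lemma~\ref{LA}, with $a=(m+1)/\gamma$, now yields
$$
\Big|\log Ee^{tZ}-\frac{t^2}2EZ^2\Big|\le3M^2s^3
\le\frac{24M^2}{\gamma^3}\,t^2 .
$$
Together with \eqref{var}, this is {\bf (2)} with
$C=\frac12C_1+24M^2\gamma^{-3}$. Theorem~\ref{T1} is proved. \qed

\section{The proof of Theorem \ref{T2}}
\label{sec-5}

In all three cases $|f(0,\xi_1)|\le|f(0,0)|+{\rm const}\cdot|\xi_1|$,
which gives Assumption~\ref{A2}. We check Assumption~\ref{A1} for
arbitrary fixed values of the noise.

In case (a) it holds with $K=1$.

In case (c), $X^x_n-X^y_n=A^n(x-y)$. By the spectral radius formula, the
operator norm of $A^n$ is at most $K\varrho^n$, where $\varrho$ is any
number strictly between the spectral radius and $1$.

In case (b), changing one coordinate at a time gives
$$
|f_i(z',v)-f_i(z'',v)|\le\sum_j\varrho_{ij}|z'_j-z''_j| .
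$$
Let $D_n$ be the vector of absolute values of the entries of
$X^x_n-X^y_n$. Then $D_n\le RD_{n-1}$ entrywise, so $D_n\le R^nD_0$, and
we conclude as in case (c). \qed

\section{Two counterexamples}
\label{sec-6}

These examples support Remark~\ref{R1}. They are not used in the proofs.

\subsection{Entrywise Lipschitz constants}
Let $R=(\varrho_{ij})$ be any nonnegative matrix with spectral radius
$\theta\ge1$. Take $f(z,v)=Rz+\frac12v$ and standard Gaussian $\xi_n$.
By the Perron--Frobenius theorem, $R^*u=\theta u$ for some Euclidean
unit vector $u$. Then $\langle u,X_n\rangle$ is the sum of
$\theta^n\langle u,X_0\rangle$ and an independent Gaussian variable of
variance at least $n/4$. So $P(|\langle u,X_n\rangle|\le a)\to0$ for
every $a$ and every law of $X_0$, and no invariant probability measure
exists.

Thus the spectral radius condition in (b) cannot be weakened. For $d=2$
and $\varrho_{ij}\equiv\frac34$, we have $\max_{i,j}\varrho_{ij}<1$ but
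$\theta=\frac32$.

\subsection{Heavy tails}
In case (c), take $d=p=1$, $A=0$, $X_0=0$ and $H(z)=z$. Let $\xi_1$ be
symmetric, with finite variance and $P(\xi_1\ge a)\ge a^{-3}$ for large
$a$. By symmetry, for large $n$,
$$
P(S^\alpha_n\ge1)\ge\tfrac12P(\xi_1\ge n^\alpha)
\ge\tfrac12n^{-3\alpha}.
$$
So $n^{-(2\alpha-1)}\log P(S^\alpha_n\ge1)\to0$, whereas
$\inf_{y\ge1}I(y)=1/(2E\xi_1^2)>0$. Thus the moment condition in
Theorem~\ref{T2} cannot simply be omitted.

\appendix
\section{Exponentially integrable random variables}

For completeness we prove the standard Taylor estimate used in
Section~\ref{sec-4.3}.

\begin{lemma}\label{LA}
Let $EZ=0$ and $Ee^{|Z|/a}\le M<\infty$ for some $a>0$. If
$s=a|t|\le\frac12$, then
$$
\Big|\log Ee^{tZ}-\frac{t^2}2EZ^2\Big|\le3M^2s^3 .
$$
\end{lemma}

\begin{proof}
We have $M\ge1$ and $E|Z|^k\le Mk!\,a^k$. Put
$$
u=Ee^{tZ}-1=\sum_{k\ge2}\frac{t^kEZ^k}{k!}.
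$$
Then $u\ge0$ by Jensen's inequality. Comparison with a geometric series
gives $u\le2Ms^2$ and $|u-\frac12t^2EZ^2|\le2Ms^3$. It remains to note
that
$$
0\le u-\log(1+u)\le\tfrac12u^2\le2M^2s^4\le M^2s^3 .\qedhere
$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bo} Bowen, R. (1975). \emph{Equilibrium States and the Ergodic
Theory of Anosov Diffeomorphisms}. Lecture Notes in Math. 470, Springer.

\bibitem{Br} Bryc, W. (1992). On large deviations for uniformly strong
mixing sequences. \emph{Stochastic Process. Appl.} {\bf 41}, 191--202.

\bibitem{CSV} Champagnat, N., Strickler, \'E. and Villemonais, D.
(2023). Uniform Wasserstein convergence of penalized Markov processes.
arXiv:2306.16051.

\bibitem{DMPU} Dedecker, J., Merlev\`ede, F., Peligrad, M. and Utev, S.
(2009). Moderate deviations for stationary sequences of bounded random
variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 45},
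453--476. Numbering as in arXiv:0711.3924.

\bibitem{DJL1} Delyon, B., Juditsky, A. and Liptser, R. (2004). Moderate
deviation principle for exponentially ergodic Markov chain.
arXiv:math/0405152.

\bibitem{DJL2} Delyon, B., Juditsky, A. and Liptser, R. (2006). Moderate
deviation principle for ergodic Markov chain. Lipschitz summands. In
\emph{From Stochastic Calculus to Mathematical Finance}, Springer,
189--209. arXiv:math/0503071.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations
Techniques and Applications}, 2nd ed. Springer.

\bibitem{DF} Diaconis, P. and Freedman, D. (1999). Iterated random
functions. \emph{SIAM Rev.} {\bf 41}, 45--76.

\bibitem{Dj} Djellout, H. (2002). Moderate deviations for martingale
differences and applications to $\phi$-mixing sequences. \emph{Stoch.
Stoch. Rep.} {\bf 73}, 37--63.

\bibitem{DGW} Djellout, H., Guillin, A. and Wu, L. (2004).
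Transportation cost-information inequalities and applications to random
dynamical systems and diffusions. \emph{Ann. Probab.} {\bf 32},
2702--2732.

\bibitem{Gao} Gao, F. (1996). Moderate deviations for martingales and
mixing random processes. \emph{Stochastic Process. Appl.} {\bf 61},
263--275.

\bibitem{Ji} Jirak, M. (2026). Optimal Cram\'er-type moderate deviation
principles, optimal transport and weak dependence. arXiv:2612.02925.

\bibitem{JO} Joulin, A. and Ollivier, Y. (2010). Curvature,
concentration and error estimates for Markov chain Monte Carlo.
\emph{Ann. Probab.} {\bf 38}, 2418--2442.

\bibitem{KM} Kontoyiannis, I. and Meyn, S. (2003). Spectral theory and
limit theorems for geometrically ergodic Markov processes. \emph{Ann.
Appl. Probab.} {\bf 13}, 304--362.

\bibitem{Le} Letac, G. (1986). A contraction principle for certain
Markov chains and its applications. \emph{Contemp. Math.} {\bf 50},
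263--273.

\bibitem{Wo} Worms, J. (1999). Moderate deviations for stable Markov
chains and regression models. \emph{Electron. J. Probab.} {\bf 4},
no.~8, 1--28.

\end{thebibliography}

\end{document}
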